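\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[small,bf]{titlesec}

\newcommand{\calG}{{\mathcal G}}
\newcommand{\Vrule}{V_{\mathrm{rule}}}
\newcommand{\Vscr}{V_{\mathrm{scr}}}
\newcommand{\Vobs}{V_{\mathrm{obs}}}
\newcommand{\step}[2]{\medskip\noindent\underline{Step #1}: #2\par\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Design of Rewards under Unknown Dependency:\\ An Asymptotically Sharp Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study a $T$-period principal-agent model with a reward budget $w\in[1,T)$, in which the agent's private costs lie in $[0,1)$ and may depend on each other in any way. Let $\Lambda=\ln(T/w)$. We show that one rewarding rule, whose marginal rewards decline harmonically, secures a fraction $1/(2\Lambda+2\ln(1+\Lambda)+5)$ of the performance available to a principal who observes the costs. The guarantee holds up to one performance, and with no such allowance when $w\ge4\ln T$. The factor $2\Lambda$ is asymptotically optimal as $T/w\to\infty$, even when each period's cost is uniformly distributed. Moreover, each of three handicaps can cause this entire loss by itself: not observing the costs, not screening the agent, and not knowing the cost dependency. In the worst case, and to first order, the three together cost no more than any one of them.
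\end{abstract}

\section{Introduction}

How should a fixed budget be spent to make an agent perform repeatedly, when he learns his costs privately and over time? \citet{STZ} study this question for two periods with uniformly distributed costs. They show that the answer turns on the size of the budget and on the dependency between the two costs. When the principal can choose any dependency, she does best by putting the whole budget on the first performance or on the second.

Their analysis leaves three issues unresolved. The principal must know the dependency, and the dependency that supports their best scheme is very special. Long horizons are left open. Finally, the principal may not screen the agent, because the usual methods of dynamic mechanism design do not apply under arbitrary correlation and a hard budget. A funding agency with a long program and little knowledge of its recipients is therefore left with two questions: which rule should it use, and how much does it lose by keeping the rule simple?

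We answer both questions in the worst case over dependencies. There are $T$ periods, costs lie in $[0,1)$, and the budget satisfies $1\le w<T$. Write $\Lambda=\ln(T/w)$. The \emph{harmonic rule} pays $\min\{1,\alpha/k\}$ for the agent's $k$-th performance, where $\alpha$ is chosen to exhaust the budget. It ignores when the agent performs, asks him nothing, and uses no information on the distribution of costs.

Our first result compares this rule with a principal who knows the distribution and observes every cost as it is realized. For every distribution, her advantage is at most a factor
\[
2\Lambda+2\ln(1+\Lambda)+5,
\]
up to one performance. This allowance is not needed when $w\ge4\ln T$. In contrast, a linear or back-loaded reward for the number of performances can lose a factor of order $\sqrt{T/w}$.

Our second result shows that the leading term $2\Lambda$, including the constant, cannot be improved as $T/w\to\infty$. This remains so when all marginals are uniform, and it is true in three separate senses. There is a dependency under which observing the costs beats every screening mechanism by a factor $(2-o(1))\Lambda$. There is one under which screening beats every rewarding rule by this factor. And every screening mechanism chosen without knowing the dependency is beaten by this factor, under some dependency, by a rewarding rule tailored to it.

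The constant $2$ comes from the agent's uncertainty about his own future. If he knows all his costs from the start, the worst-case loss is about $\Lambda$, as in static procurement. Perfect persistence of costs already produces that loss. The full loss arises when costs fall over time while the opportunity to perform cheaply may end without notice, so that the agent is always tempted to wait.

These are worst-case statements. We do not characterize the optimal scheme for a given dependency, and the dependencies in our lower bounds are constructed for the purpose.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:bench} treats perfectly persistent costs. Section~\ref{sec:harm} gives the guarantee, and Section~\ref{sec:sharp} shows that it is sharp. Section~\ref{sec:concl} concludes.

\section{Related Literature}\label{sec:lit}

\citet{Lazear} makes the case for back-loaded rewards, and \citet{HM} for linear ones. Under a budget, \citet{STZ} find that either the first or the second performance should be favored, depending on the budget's size. \citet{LT} study the option value of waiting in a related two-period model of sanctions. We extend the model of \citet{STZ} to any horizon, and replace the principal's choice of the dependency by a worst case.

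The closest result is due to \citet{CC}, in the literature on budget-feasible procurement begun by \citet{Singer}. For one seller who has $n$ units at a single cost, known to him from the start, they show that the best approximation ratio lies between $\ln n$ and $1+\ln n$. Their mechanism pays for the $k$-th unit in proportion to $1/k$. The harmonic shape and the static logarithm are thus theirs, and our Proposition~\ref{prop:pers} is a version of their lower bound. We add the guarantee for a forward-looking agent with an arbitrary cost process, the sharp constant $2$, and the three separations. \citet{IWL} characterize optimal static procurement from one agent under a budget. \citet{NPS} allow sellers with several private costs in a static model, and use a different benchmark. In online procurement (e.g., \citealp{CFPT}), different sellers arrive one after another, so no seller chooses when to sell.

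Optimal dynamic screening is mostly understood through the first-order approach \citep{PST}, which often fails when types are persistent \citep{BL}. We bound the value of all dynamic mechanisms without finding the optimal one. Our concern with unknown dependency is shared by \citet{Carroll} and \citet{GL}, who study static selling with known marginals. \citet{LM} study pricing when the arrival of information is unknown, and \citet{Chassang} studies prior-free dynamic contracts under limited liability.

The proofs borrow several tools. The agent's condition for waiting resembles the first-order condition of irreversible investment \citep{RS}. We combine it with a summation by parts familiar from \citet{Garsia} and with Doob's maximal inequality for the exponent $-1$, which we prove pathwise in the manner of \citet{ABPST}. One lower bound uses an idea from bounded-storage cryptography \citep{Maurer}: a short message says little about a random part of a long key.

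\section{Model}\label{sec:model}

A principal (she) and an agent (he) meet in periods $t=1,\dots,T$. Both are risk neutral, and there is no discounting. At the start of period $t$ the agent privately learns his cost $c_t$. He then performs ($e_t=1$) or does not ($e_t=0$), and the principal sees his choice. The vector $(c_1,\dots,c_T)$ has a distribution $G$ on $[0,1)^T$, which the agent knows. We denote by $\calG$ the set of distributions whose marginals are all uniform.

The total payment to the agent must lie in $[0,w]$, and we may assume that it is made at the end. The agent maximizes the expectation of the payment minus $\sum_tc_te_t$. The principal maximizes the \emph{performance level} $E[N]$, where $N=\sum_te_t$. She attaches no value to unspent money.

\begin{assumption}
$1\le w<T$. We write $\Lambda=\ln(T/w)$.
\end{assumption}

We consider three kinds of instruments, each more powerful than the one before.

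\begin{definition}
A \emph{rewarding rule} makes the payment a function of $(e_1,\dots,e_T)$.

In a \emph{screening mechanism}, the agent sends a message in each period after learning his cost, and the principal replies, possibly at random, before he acts. The replies and the payment may depend on all earlier messages, actions, and random draws.

A \emph{monitoring mechanism} is like a screening mechanism, except that the replies and the payment may also depend on the costs realized so far.
\end{definition}

The principal commits to her mechanism. Message sets are arbitrary standard Borel spaces, and all maps are measurable. Let $\Pi(M,G)$ be the supremum of the performance level over the agent's optimal strategies in the mechanism $M$, and $0$ if he has none. Let
\[
\Vrule(G)\le\Vscr(G)\le\Vobs(G)
\]
be the suprema of $\Pi(M,G)$ over rewarding rules, screening mechanisms, and monitoring mechanisms, respectively.

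\subsection{Two simple consequences of the budget}

The agent's \emph{continuation payoff} in period $t$ is the payment minus $\sum_{s\ge t}c_se_s$. It never exceeds $w$, and he can make it nonnegative by never performing again. This gives our first observation.

\begin{lemma}\label{lem:quit}
Fix a mechanism of any kind and an optimal strategy. Conditional on anything the agent knows before he acts in period $t$, his expected continuation payoff lies in $[0,w]$. In particular,
\begin{equation}\label{eq:quit}
E\Big[\sum_{s\ge t}c_se_s\ \Big|\ c_1,\dots,c_t\Big]\le w\qquad\text{almost surely}.
\end{equation}
\end{lemma}

The second observation is the usual bound on information rents.

\begin{lemma}\label{lem:rent}
Suppose $c_t=Q_t(\xi)$ for every $t$, where $\xi$ is uniform on $[0,1]$. Suppose that for some $\delta>0$ we have $Q_t(v)-Q_t(v')\ge\delta(v-v')$ for all $t$ and all $v>v'$. Then $\Vscr(G)\le w/\delta$.
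\end{lemma}

\begin{proof}
See Appendix~\ref{app:rent}.
\end{proof}

\section{The Benchmark Model --- Perfect Persistence}\label{sec:bench}

We start with an agent whose cost never changes.

\begin{proposition}\label{prop:pers}
Suppose $c_1=\dots=c_T$ is uniform on $[0,1]$. Then $\Vrule(G)=\Vscr(G)=w$ and $\Vobs(G)\ge w\Lambda$.
\end{proposition}

\begin{proof}
The linear rule, which pays $w/T$ per performance, yields $w$. By Lemma~\ref{lem:rent}, no screening mechanism yields more. A principal who sees $c_1$ can pay $w$ for $\min\{T,\lfloor w/c_1\rfloor\}$ performances. The expectation of this number is at least $w+w\Lambda-1\ge w\Lambda$.
\end{proof}

The linear rule yields exactly $w$ under every $G\in\calG$, so it maximizes the worst-case performance level over $\calG$. However, it gains nothing from a favorable dependency, and back-loading it gains little.

\begin{proposition}\label{prop:convex}
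A rule that pays a convex function of $N$, vanishing at $0$, yields at most $2w$ under every $G\in\calG$. Yet if $w\le T/2$, some $G\in\calG$ has $\Vrule(G)\ge\sqrt{2Tw}-2$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

We therefore judge a rule by the share of the attainable performance that it secures under every dependency.

\section{Harmonic Rewards under Arbitrary Dependency}\label{sec:harm}

\begin{definition}
Let $a_k=\min\{1,\alpha/k\}$ for $k\ge1$, where $\alpha\in(0,T)$ is the unique number for which $\sum_{k=1}^Ta_k=w$. The \emph{harmonic rule} pays $a_1+\dots+a_N$.
\end{definition}

\begin{theorem}\label{thm:upper}
For every distribution $G$ on $[0,1)^T$ and every optimal strategy of the agent under the harmonic rule,
\[
\Vobs(G)\le\big(2\Lambda+2\ln(1+\Lambda)+5\big)\big(E[N]+1\big).
\]
If $w\ge4\ln T$, the inequality holds with $E[N]$ in place of $E[N]+1$.
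\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Declining rewards give the agent a reason to wait: a performance today lowers the reward for every later one. The true value of performing today is the expectation of $a_{N+1}$, the reward for one performance beyond his final count. He passes up a cheap task only when this expectation is small, which requires that he expect to perform many times. He may turn out to be wrong, but his expectation is a martingale, and this limits how often he can be badly wrong. Doob's inequality bounds the resulting loss by a factor of $2$.

\begin{remark}\label{rem:foresight}
If $c_1$ determines all later costs, the agent's expectation never changes. The proof then gives the factor $\Lambda+\ln(1+\Lambda)+3$ in front of $E[N]+1$. By Proposition~\ref{prop:pers}, this is asymptotically optimal for such agents when $w$ and $\Lambda$ are large.
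\end{remark}

\section{The Value of Monitoring, Screening, and Knowing the Dependency}\label{sec:sharp}

A principal who uses the harmonic rule does without three things. We measure the worst-case value of each, keeping the marginals uniform:
\[
\rho_{\mathrm{obs}}=\sup_{G\in\calG}\frac{\Vobs(G)}{\Vscr(G)},\qquad
\rho_{\mathrm{scr}}=\sup_{G\in\calG}\frac{\Vscr(G)}{\Vrule(G)},\qquad
\rho_{\mathrm{dep}}=\inf_M\sup_{G\in\calG}\frac{\Vrule(G)}{\Pi(M,G)}.
\]
The infimum is over all screening mechanisms, including those that ask the agent to report $G$. The loss from doing without all three is
\[
\rho_{\mathrm{all}}=\inf_r\sup_{G\in\calG}\frac{\Vobs(G)}{\Pi(r,G)},
\]
where $r$ ranges over rewarding rules. Each of the first three ratios is at most $\rho_{\mathrm{all}}$.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that, whenever $w\ge1$ and $\Lambda\ge C$,
\[
\min\{\rho_{\mathrm{obs}},\rho_{\mathrm{scr}},\rho_{\mathrm{dep}}\}\ge2\Lambda-C\sqrt\Lambda\,\ln\Lambda.
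\]
Consequently, as $T/w\to\infty$ with $w\ge4\ln T$, all four ratios equal $(2+o(1))\ln(T/w)$, and the harmonic rule attains both infima asymptotically.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}\label{rem:plusone}
If one performance is added to the denominator of each ratio, the last sentence of the theorem holds for all $w\ge1$.
\end{remark}

We now sketch the construction. Time is divided into blocks, and blocks into stages. In a block the agent may receive an opportunity to perform cheaply, together with a deadline. The opportunity ends at a uniformly distributed stage, no later than the deadline. When $\ell$ stages remain, the probability that it is still there is proportional to $\ell$, and the cost of a task is proportional to $\ell+1$.

An agent whose deadline is one stage earlier can imitate him. A task that has expected cost $\ell(\ell+1)$ for the first agent has expected cost $(\ell-1)\ell$ for the imitator. The difference $2\ell$ is a rent. Half of it arises because the imitator pays less for the task, and half because he is less likely to have to do it. The principal values the task in proportion to $\ell$, so she cannot reduce the rent by moving work between stages. She can finance it only by promising more to an agent whose opportunity lasts until his deadline. Only that agent continues to the next block, where tasks are cheaper still. The promises therefore accumulate against a single budget. A monitoring principal pays no rent, and can use almost her whole budget again in every block.

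For the other two ratios, we give the agent a way to prove his situation by performing in designated periods. In one version, the proof is informative only to a principal who knows $G$. In the other, it is informative only to a principal who has received a message from him beforehand.

\section{Conclusion}\label{sec:concl}

A principal who knows the cost dependency may do best by putting her whole budget on one target. When she does not know it, and the budget is small relative to the horizon, harmonically declining rewards secure asymptotically the largest share of the attainable performance that can be guaranteed, up to one performance. Menus, randomization, and attention to the timing of performances do not improve this share to first order.

Two questions remain. Our bounds do not determine the exact ratios when $T/w$ is fixed. We have also assumed that the budget covers any single task. When $w<1$, one task may absorb nearly all of it, and the worst case may be of a different nature.

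\appendix
\section{Appendix}

To \emph{imitate} another agent under a strategy $\sigma$ means to send the messages and take the actions that $\sigma$ prescribes for that agent's costs.

\subsection{Proof of Lemma \ref{lem:rent}}\label{app:rent}

The agent learns $\xi$ from $c_1$. Under an optimal strategy, let $\pi(v)$ and $\nu(v)$ be his expected payoff and expected number of performances given $\xi=v$. By Lemma~\ref{lem:quit}, $0\le\pi\le w$ almost everywhere. Fix $h\in(0,1)$. Type $v\le1-h$ can imitate type $v+h$ and obtain at least $\pi(v+h)+\delta h\,\nu(v+h)$. Integrating over $v$,
\[
\delta h\int_h^1\nu\le\int_0^{1-h}\pi-\int_h^1\pi=\int_0^h\pi-\int_{1-h}^1\pi\le hw .
\]
Divide by $\delta h$ and let $h\to0$. \qed

\subsection{Proof of Proposition \ref{prop:convex}}\label{app:convex}

By convexity, the payment is at most $wN/T$. Performing with probability $p_t$ in period $t$ costs at least $p_t^2/2$ in expectation, so the expected total cost is at least $E[N]^2/(2T)$. The agent's payoff is nonnegative, and hence $E[N]\le2w$.

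For the second claim, let $c_t$ be the fractional part of $c_1+(t-1)/T$, and let $k=\lfloor\sqrt{2Tw}\rfloor-1\le T$. The agent knows all his costs in period $1$, and the $k$ smallest sum to less than $k(k+1)/(2T)\le w$. If he is paid $w$ exactly when $N\ge k$, he performs at least $k$ times. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

An optimal mixed strategy is a mixture of optimal pure strategies, so we may fix a pure one. Then $e_t$ is a function of $c_1,\dots,c_t$. Define
\[
Z_t=E[a_{N+1}\mid c_1,\dots,c_t],\qquad m_t=\min\{Z_1,\dots,Z_t\}.
\]
The process $Z$ is a martingale with values in $[a_{T+1},1]$, and $Z_T=a_{N+1}$.

\step{1}{Almost surely, $e_t=0$ implies $c_t\ge Z_t$. Moreover, $1/Z_T=(N+1)/\alpha$.}

On the event $A=\{e_t=0,\ c_t<Z_t\}$, let the agent perform in period $t$ and keep all his other actions. His payment rises by $a_{N+1}$, so he gains $E[(Z_t-c_t)\mathbf 1_A]$. Optimality forces $P(A)=0$.

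Now consider the event $A_t=\{e_t=0,\ \sum_{s<t}e_s+(T-t)+1\le\alpha\}$, which is known in period $t$. On it $N+1\le\alpha$, so $Z_t=1>c_t$. Hence $P(A_t)=0$. If $N+1\le\alpha$, then $N<T$, and $A_t$ occurs for the last period $t$ with $e_t=0$. Thus $N+1>\alpha$ almost surely, which gives the second claim.

\step{2}{$\Vobs(G)\le E[N]+w\,E[1/m_T]$.}

Let $\hat e_t$ be the actions under an optimal strategy in some monitoring mechanism, run on the same costs. By Step~1, $\hat e_t\le e_t+\hat e_tc_t/m_t$. Set $1/m_0=0$. The increment $1/m_s-1/m_{s-1}$ is nonnegative and is a function of $c_1,\dots,c_s$. By \eqref{eq:quit},
\[
E\Big[\sum_t\frac{\hat e_tc_t}{m_t}\Big]
=\sum_sE\Big[\Big(\frac1{m_s}-\frac1{m_{s-1}}\Big)\sum_{t\ge s}\hat e_tc_t\Big]
\le w\,E\Big[\frac1{m_T}\Big].
\]

\step{3}{$E[1/m_T]\le2E[1/Z_T]-\frac12$.}

Let $\Phi(z,m)=z/m^2-2/m$. For all $z,m>0$ we have $\Phi(z,z)=-1/z\le\Phi(z,m)$. Therefore $\Phi(Z_{t+1},m_{t+1})\le\Phi(Z_{t+1},m_t)$. Since $\Phi$ is affine in $z$, the process $\Phi(Z_t,m_t)$ is a supermartingale, and
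\[
E[\Phi(Z_T,m_T)]\le E[-1/Z_1]\le-1 .
\]
The inequality $(z-2m)^2\ge0$ rearranges to $1/m\le2/z+\Phi(z,m)/2$. Evaluate it at $(Z_T,m_T)$ and take expectations.

\step{4}{Conclusion.}

Let $\beta=w/\alpha$. Steps 1--3 give
\begin{equation}\label{eq:main}
\Vobs(G)\le(1+2\beta)E[N]+2\beta-\frac w2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:alpha}
w\le\int_0^T\min\{1,\alpha/x\}\,\mathrm dx=\alpha\big(1+\ln(T/\alpha)\big),
\end{equation}
that is, $\beta\le1+\Lambda+\ln\beta$. Since $\ln\beta\le\beta/2$, we get $\beta\le2(1+\Lambda)$, and then $\beta\le1+\Lambda+\ln2+\ln(1+\Lambda)$. Hence $1+2\beta\le2\Lambda+2\ln(1+\Lambda)+5$, and \eqref{eq:main} gives the first claim.

Suppose $w\ge4\ln T$. Since $1\le w<T$, this forces $T>4$. The right side of \eqref{eq:alpha} increases in $\alpha\in(0,T]$ and is below $4\ln T$ at $\alpha=4$. Thus $\alpha>4$, so $2\beta\le w/2$, and \eqref{eq:main} gives the second claim.

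In the case of Remark~\ref{rem:foresight} we have $m_T=Z_T$, and Step~2 gives $\Vobs(G)\le(1+\beta)(E[N]+1)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

The last sentence of the theorem follows from the lower bound and Theorem~\ref{thm:upper}. We prove the lower bound. Throughout, $\Lambda$ exceeds a large absolute constant, and the constants in $O(\cdot)$ are absolute. Set
\[
\eta=\frac1\Lambda,\qquad n=\big\lceil e^{\sqrt\Lambda}\big\rceil,\qquad\lambda=\frac{2\eta}{n+1},\qquad B=\Big\lfloor\frac{\Lambda-42\ln n}{\ln(1/\lambda)}\Big\rfloor,
\]
\[
\gamma_b=n^{-20}\lambda^{b-1},\qquad S=\frac{\eta\,n^{20}w}{n+1},\qquad p=\frac\eta4 .
\]
Since $\sqrt\Lambda\le\ln n\le\ln(1/\lambda)=\sqrt\Lambda+O(\ln\Lambda)$,
\begin{equation}\label{eq:par}
B\le\sqrt\Lambda,\qquad B\ln n=\Lambda-O(\sqrt\Lambda\ln\Lambda),\qquad pS\ge n^{18}w .
\end{equation}
Steps 1--4 are common to the three ratios. Steps 5--7 treat one ratio each.

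\step{1}{A process of prices.}

A \emph{window} consists of $B$ blocks of $n$ stages each. A stage of block $b$ consists, in this order, of two \emph{signal periods}, $n^{15}$ \emph{slots} of $\lceil2w\rceil$ periods each, and a \emph{work phase} of $\lceil w/\gamma_b\rceil$ periods. Such a stage has at most $2w/\gamma_b$ periods. A window therefore has at most $4nw/\gamma_B\le4Tn^{-21}$ periods, and we can fix $n^{20}$ disjoint windows within periods $2,\dots,T$.

Each period of a window has a random \emph{price}. Block $1$ is \emph{open}. In a block that is not open, all prices are $1$. In an open block $b$, a \emph{type} $\theta$ and an \emph{exit stage} $\tau$ are drawn independently of the past:
\begin{itemize}
\item with probability $1-\eta$, $\theta=\tau=0$;
\item with probability $\eta$, $(\theta,\tau)$ is uniform on the integer pairs with $1\le\tau\le\theta\le n$.
\end{itemize}
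Block $b+1$ is open if and only if block $b$ is open and $\tau=\theta\ge1$. Thus block $b$ is open with probability $\lambda^{b-1}$.

The agent is \emph{active} in stage $i$ if $i\le\tau$. The \emph{state} $\omega_i$ equals $\theta$ if he is active and $0$ otherwise. In an open block, given the earlier states, every state that is possible has probability at least $n^{-3}$. We always write
\[
\ell=\theta-i+1 .
\]
The price throughout the work phase of stage $i$ is $\gamma_b(\ell+1)$ if the agent is active, and $1$ otherwise. For $1\le i\le\theta$,
\begin{equation}\label{eq:prob}
P(\text{block $b$ open, type $\theta$, active in stage $i$})=\lambda^{b-1}\frac{2\eta\ell}{n(n+1)}=\frac{2\gamma_b\ell S}{nw}.
\end{equation}

In an open block, the prices in signal periods lie in $[1-n^{-5},1]$. Each slot is either \emph{cheap}, with price $\gamma_b$ throughout, or has price $1$ throughout. Steps 5--7 specify these prices. In each case they depend only on the current state and on independent randomness drawn afresh in that stage. To \emph{complete} a slot is to perform in all its periods.

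\step{2}{A distribution with uniform marginals.}

Let $c_1$ be uniform. If $c_1<p$, call the agent \emph{volatile}. The integer and fractional parts of $n^{20}c_1/p$ then determine a uniformly distributed window and an independent number $u$, uniform on $[1-\eta,1]$. Prices are drawn independently of $c_1$. In his window, the agent's cost is $u$ times the price. In all other periods $t\ge2$ it is $u$. He knows $u$, so he can read the prices from his costs.

Let $f_t$ be the density of a volatile agent's cost in period $t\ge2$. If $t$ lies in block $b$ of some window, then
\[
f_t\le\frac{n^{-20}\lambda^{b-1}}{\eta\gamma_b}+\frac1\eta=\frac2\eta .
\]
The same bound holds outside the windows. Hence $(1-pf_t)/(1-p)$ is a probability density on $[0,1]$ with values in $[\frac12,2]$. Let $Q_t$ be its quantile function.

If $c_1\ge p$, call the agent \emph{persistent}, and set $\xi=(c_1-p)/(1-p)$ and $c_t=Q_t(\xi)$ for $t\ge2$. The resulting distribution is in $\calG$. By Lemma~\ref{lem:rent} with $\delta=\frac12$, a persistent agent performs at most $2w$ times in expectation in any screening mechanism. Until Step~8, everything is conditional on the agent being volatile.

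\step{3}{A plan with many performances.}

The \emph{plan} requires an agent who is active in stage $i$ of block $b$ to perform in the first
\[
\Big\lfloor\frac{(1-4\eta)w}{\gamma_b\,\ell(\ell+1)}\Big\rfloor\ \ge\ \frac{(1-5\eta)w}{\gamma_b\,\ell(\ell+1)}
\]
periods of the work phase. By \eqref{eq:prob}, the expected number of performances is at least
\begin{equation}\label{eq:plan}
(1-5\eta)\frac{2BS}{n}\sum_{\theta=1}^n\sum_{\ell=1}^\theta\frac1{\ell+1}\ \ge\ 2(1-5\eta)B(\ln n-2)\,S .
\end{equation}
Here we used that the double sum equals $(n+2)\sum_{\ell=1}^n\frac1{\ell+1}-n$.

Suppose the agent must also complete one cheap slot in every stage of every open block. We claim that his expected remaining cost is always at most $(1-\eta)w$. An active agent with $\ell$ stages left will be active with $\ell'\le\ell$ stages left with probability $\ell'/\ell$, and will then spend at most $(1-4\eta)w/\ell'$. The work phases of the current block thus cost at most $(1-4\eta)w$ in expectation. Those of later blocks cost at most $\eta w(1+\lambda+\lambda^2+\dots)\le2\eta w$. The slots cost at most $3nw\sum_b\gamma_b\le\eta w$. This proves the claim.

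Consequently, if the agent is paid $w$ for meeting these demands, meeting them gives him an expected continuation payoff of at least $\eta w$ at every point. On the other hand, completing a slot that is not cheap costs at least $2(1-\eta)w>w$. He knows this when the slot begins, so it is never optimal.

\step{4}{Imitation limits performance.}

Fix a screening mechanism and an optimal strategy $\sigma$. Fix a block $b$ and condition on its being open. Let $W_b$ be the expected continuation payoff at the start of the block, and let $U_\theta$ be the same expectation given type $\theta$. Let $W_{B+1}$ be the expected continuation payoff at the end of block $B$, given that it is open and $\tau=\theta\ge1$. By Lemma~\ref{lem:quit}, every $W_b$ lies in $[0,w]$. Since $W_b\le(1-\eta)U_0+\eta w$,
\begin{equation}\label{eq:dead}
U_0\ge W_b-2\eta w .
\end{equation}

For $1\le\tau\le\theta$, let $R_{\theta,\tau}$ be the expected continuation payoff at the start of the block given $(\theta,\tau)$, leaving out the costs in the active work phases of block $b$. Given $\tau=\theta\ge1$, the type is uniform on $\{1,\dots,n\}$. As costs are nonnegative,
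\begin{equation}\label{eq:next}
\frac1n\sum_{\theta=1}^nR_{\theta,\theta}\le W_{b+1}.
\end{equation}
Let $q_{\theta,i}$ be the expectation of $u$ times the number of performances in the work phase of stage $i$, given $(\theta,\tau)$ with $\tau\ge i$. It does not depend on $\tau$, because the agent then knows only that $\tau\ge i$. Summing over $\tau$,
\begin{equation}\label{eq:U}
\theta U_\theta=\sum_{\tau=1}^\theta R_{\theta,\tau}-\gamma_b\sum_{i=1}^\theta\ell(\ell+1)\,q_{\theta,i}\qquad(1\le\theta\le n).
\end{equation}

Consider the following \emph{standard imitation}. For $2\le\theta\le n$, type $\theta-1$ imitates type $\theta$ with the same exit stage. Type $n$ imitates type $0$. Define
\begin{equation}\label{eq:Ut}
(\theta-1)\widetilde U_{\theta-1}=\sum_{\tau=1}^{\theta-1}R_{\theta,\tau}-\gamma_b\sum_{i=1}^\theta(\ell-1)\ell\,q_{\theta,i}\quad(2\le\theta\le n),\qquad\widetilde U_n=U_0 .
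\end{equation}
These are the imitators' payoffs if they pay their own price in the work phases in which the imitated agent is active, and his price in all other periods. The imitated state in each stage is a function of the true states so far. The imitated agent never opens block $b+1$. In his inactive work phases, and after block $b$, his price is therefore $1$, which is at least the imitator's. So only the signal periods and slots of block $b$ can prevent type $\theta$ from securing $\widetilde U_\theta$.

\begin{lemma}\label{lem:imit}
Suppose that
\begin{equation}\label{eq:IC}
U_\theta\ge\widetilde U_\theta-w/n^2\qquad\text{for every block and every $\theta=1,\dots,n$}.
\end{equation}
Then the volatile agent performs at most $\big(1+O(\Lambda^{-1/2})\big)S$ times in expectation.
\end{lemma}

\begin{proof}
By \eqref{eq:U}, \eqref{eq:Ut}, and \eqref{eq:IC}, for $1\le\theta\le n$,
\[
\theta U_\theta-(\theta-1)U_{\theta-1}\le R_{\theta,\theta}-2\gamma_b\sum_{i=1}^\theta\ell\,q_{\theta,i}+(\theta-1)\frac w{n^2}.
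\]
Sum over $\theta$, use $U_n\ge U_0-w/n^2$, and divide by $n$. With \eqref{eq:dead} and \eqref{eq:next}, this gives
\begin{equation}\label{eq:key}
\frac{2\gamma_b}{n}\sum_{\theta=1}^n\sum_{i=1}^\theta\ell\,q_{\theta,i}\le W_{b+1}-W_b+2\eta w+\frac wn .
\end{equation}
By \eqref{eq:prob} and $u\ge1-\eta$, the expected number of performances in active work phases of block $b$ is at most $S/((1-\eta)w)$ times the left side of \eqref{eq:key}. The sum over $b$ telescopes, and is at most
\[
\frac{1+2B\eta+B/n}{1-\eta}\,S=\big(1+O(\Lambda^{-1/2})\big)S .
\]
Every other performance occurs in period $1$, in a cheap slot, or at a cost of at least $\frac12$. The expected number of periods in cheap slots is at most $3n^{16}w\sum_b\lambda^{b-1}\le6n^{16}w$. By Lemma~\ref{lem:quit}, the expected number of performances at a cost of at least $\frac12$ is at most $2w$. By \eqref{eq:par}, these terms add $O(S/n^2)$.
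\end{proof}

\step{5}{The value of monitoring.}

Let all signal periods and slots have price $1$. A monitoring principal can pay $w$ exactly when the agent follows the plan, and by Step~3 he does so. In a screening mechanism, the standard imitation gives type $\theta$ at least $\widetilde U_\theta$. Hence \eqref{eq:IC} holds for every screening mechanism and every optimal strategy.

\step{6}{The value of knowing the dependency.}

Let $J=n^8$. A \emph{layout} $d$ assigns a number $d_{b,i}\in\{0,\dots,J-1\}$ to every stage $i$ of every block $b$. It defines a distribution $G_d$ as follows. In stage $i$ of an open block $b$, the price in the first signal period encodes $\omega_i$, and the price in the second is $1$. The cheap slots are
\[
1,\dots,d_{b,i}\qquad\text{and}\qquad d_{b,i}+1+\omega_i .
\]

A principal who knows $d$ can use the following rewarding rule. She pays $w$ if, for some window and some possible sequence of states, the agent has followed the plan and has completed slot $d_{b,i}+1+\omega_i$ in every stage of every open block. Otherwise she pays nothing. A false window, or the first false state in a sequence, requires completing a slot that is not cheap. By Step~3, the agent follows the true plan.

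Now fix a screening mechanism $M$ that does not depend on $d$. If the agent has no optimal strategy under some $G_d$, then $\Pi(M,G_d)=0$ and there is nothing to prove. Otherwise choose an optimal strategy $\sigma_d$ for every $d$, and let $v(d)$ be the volatile agent's expected payoff. Draw $d$ uniformly. We show that \eqref{eq:IC} holds on average over $d$.

Fix $b$ and $\theta\ge1$. Let $\Delta(d)$ be the value of $\widetilde U_\theta-U_\theta$ under $G_d$ and $\sigma_d$. The type is known at the start of the block, so $U_\theta\ge0$ and $\Delta(d)\le w$. Let $P_\theta\ge n^{-3}$ be the probability of type $\theta$ in an open block. Obtain $d'$ from $d$ by subtracting $n+1$ modulo $J$ from each $d_{b,i}$ in block $b$. Then $d'$ is also uniform. Call $d$ \emph{good} if $d_{b,i}\ge n+1$ for all $i$. It fails to be good with probability at most $n(n+1)/J\le2n^{-6}$.

If $d$ is good, every slot of an open block $b$ that is cheap in some state under $d'$ is cheap in all states under $d$. Under $G_d$ the agent can therefore play $\sigma_{d'}$ as if the layout were $d'$, and add the standard imitation when block $b$ is open and his type is $\theta$. The signal periods of this imitation cost him at most $n^{-4}$ extra. Hence
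\[
v(d)\ge v(d')+\lambda^{b-1}P_\theta\big(\Delta(d')-n^{-4}\big).
\]
If $d$ is not good, he can play $\sigma_{d'}$ and stop performing if block $b$ opens. This gives $v(d)\ge v(d')-\lambda^{b-1}w$. In both cases,
\[
v(d)-v(d')\ge\lambda^{b-1}\Big(P_\theta\big(\Delta(d')-n^{-4}\big)-2w\,\mathbf 1_{\{d\text{ not good}\}}\Big).
\]
The left side has mean zero. Therefore $E[\Delta(d)]\le n^{-4}+4wn^{-3}\le w/n^2$.

All relations in Step~4 are linear, so Lemma~\ref{lem:imit} applies to the averages over $d$. The strategies $\sigma_d$ were arbitrary. Hence there is a layout under which the bound of the lemma holds for every optimal strategy in $M$.

\step{7}{The value of screening.}

Again let $J=n^8$. In each stage, label $(n+1)Jn^5\le n^{15}$ of the slots by the triples $(k,j,y)$ with $0\le k\le n$, $1\le j\le J$, and $1\le y\le n^5$. A stage of an open block, with state $\omega$, proceeds as follows.
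\begin{itemize}
\item The price in the first signal period encodes a \emph{key} $K=(K_{k,j})$. Its entries are independent and uniform on $\{1,\dots,n^5\}$, and are independent of $\omega$.
\item An index $j$ is drawn uniformly. We set $y_\omega=K_{\omega,j}$. For each $k\ne\omega$, we draw $y_k$ independently and uniformly from the values other than $K_{k,j}$.
\item The price in the second signal period encodes $\omega$ and $X=(j,y_0,\dots,y_n)$. The cheap slots are $(k,j,y_k)$ for $k=0,\dots,n$.
\end{itemize}
Note that, averaging over the key, $X$ is uniformly distributed whatever the state.

\emph{A screening mechanism implements the plan.} The agent names a window in period $1$. In each stage of a block that is open according to his claims, he reports a key $\widehat K$ in the first signal period. In the second he claims a state $k$, which must be possible given his earlier claims. He must then complete the slot $(k,j,\widehat K_{k,j})$ for some $j$, and follow the plan for the claimed state. He is paid $w$ if he meets all these demands, and nothing otherwise.

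We check by backward induction that truth and compliance are optimal, as long as the window and the past claims are true and the past demands were met. Under a truthful report of the key, the true state, and no other, can be claimed with a cheap slot. Consider another report, and let $\varphi_k$ be the fraction of indices $j$ with $\widehat K_{k,j}\ne K_{k,j}$. For each possible state $k$ there are two effects.
\begin{itemize}
\item With probability at most $\varphi_k/(n^5-1)$, the state is not $k$, but $k$ can be claimed with a cheap slot. Such a claim yields at most $w$.
\item With probability at least $n^{-3}\varphi_k$, the state is $k$, but it cannot be claimed with a cheap slot. The agent then forfeits the truthful continuation payoff, which is at least $\eta w$.
\end{itemize}
Without a claim supported by a cheap slot, his continuation payoff is at most $0$. His net gain is thus at most
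\[
w\sum_{k\text{ possible}}\varphi_k\Big(\frac1{n^5-1}-\frac\eta{n^3}\Big)\le0 .
\]
A false window has no cheap slots, so naming the true one is optimal. The agent therefore has an optimal strategy that follows the plan.

\emph{Every rewarding rule satisfies \eqref{eq:IC}.} Fix a rewarding rule and an optimal strategy $\sigma$, which we may take to be pure. Fix a history $h$ at the start of a stage. The action $e$ in the first signal period is a function of $K$, and it is the only thing the agent does between learning $K$ and learning $X$. Let $\mu_\omega$ be the law of $(e,X)$ given $h$ and the state $\omega$. Its two marginals do not depend on $\omega$.

Let $I$ denote mutual information given $h$ and $\omega$, and let $K_j=(K_{0,j},\dots,K_{n,j})$. The index $j$ is independent of the key. Given $j$, the vector $X$ depends on the key only through $K_j$. Since $K_1,\dots,K_J$ are independent,
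\[
I(e;X)\le\frac1J\sum_{j=1}^JI(e;K_j)\le\frac{I(e;K)}J\le\frac{\ln2}J .
\]
By Pinsker's inequality \citep{CT}, the total variation distance between a joint law and the product of its marginals is at most $\sqrt{I/2}$. Hence, for any states $\omega$ and $\omega'$, the distance between $\mu_\omega$ and $\mu_{\omega'}$ is at most $2n^{-4}$.

Type $\theta$ carries out the standard imitation in block $b$ as follows. He keeps a fictitious history $h$, which equals the true one at the start of the block. In each stage he takes the action $e$ that $\sigma$ prescribes for $h$ and his true key. In the first stage this is no deviation, so he need not yet know his type. He then sees $\omega$ and $X$. Let $\omega'$ be the state he has to imitate. With probability
\[
\min\big\{1,\ \mu_{\omega'}(e,X)/\mu_\omega(e,X)\big\}
\]
he continues, and otherwise he never performs again. If he continues, he draws a fictitious key from the conditional law of $K$ given $(h,\omega',e,X)$. He records this key, $\omega'$, and $X$ in his fictitious history, and follows $\sigma$.

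Condition on his exit stage. By induction on the stages, the law of the fictitious history, restricted to the event that he has not stopped, is dominated by the law of the imitated agent's genuine history. The missing mass is at most $n\cdot2n^{-4}$. His expected payment therefore falls short of the one counted in $\widetilde U_\theta$ by at most $2n^{-3}w$. His true and fictitious cheap slots coincide. Since costs are nonnegative, domination implies that his expected cost in each period is at most the one counted in $\widetilde U_\theta$, apart from an excess of at most $n^{-5}$ in each of the $2n$ signal periods. Thus
\[
U_\theta\ge\widetilde U_\theta-2n^{-3}w-2n^{-4}\ge\widetilde U_\theta-w/n^2 .
\]

\step{8}{Conclusion.}

In each of Steps 5--7, the stronger principal induces the volatile agent to follow the plan, while the weaker one is subject to Lemma~\ref{lem:imit}. The agent is volatile with probability $p$, and a persistent agent gives the weaker principal at most $2w$. By \eqref{eq:plan} and \eqref{eq:par}, each of $\rho_{\mathrm{obs}}$, $\rho_{\mathrm{dep}}$, and $\rho_{\mathrm{scr}}$ is at least
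\[
\frac{2(1-5\eta)B(\ln n-2)\,pS}{\big(1+O(\Lambda^{-1/2})\big)pS+2w}=2\Lambda-O\big(\sqrt\Lambda\,\ln\Lambda\big).
\]
Since $pS\ge n^{18}$, adding $1$ to the denominator does not change this estimate. Together with Theorem~\ref{thm:upper}, this also proves Remark~\ref{rem:plusone}. \qed

\end{document}
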